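# Boosted G2R Bound: The Optimal Joint-Risk Term for Supervised Learning from GAN-Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on GAN-synthetic data is useful only if its accuracy carries over to real data. The G2R bound of Chang et al. controls the gap between the two risks by a label-free distance plus the joint risk $\lambda$ of one reference hypothesis. We show how far $\lambda$ can be reduced when the reference may also consult a real-versus-synthetic discriminator and $k$ further hypotheses. When real and synthetic data are separable, $\lambda$ is replaced by $O(\lambda\sqrt{\log(2/\lambda)/k})$, for every hypothesis space and any number of classes. The new bound is two-sided, so it determines the generalization gap up to this term. For two classes, we find the best possible term exactly, for every $k$. We also estimate the bound from samples, using a number of real labels that does not depend on $k$.

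## 1 Introduction

Generative adversarial networks (GANs) can supply labeled training data when real data are scarce or cannot be shared. Chang et al. [6] proved the following G2R bound for a classifier $h$ trained on such data:

$$\epsilon_r(h,f_r)\le \epsilon_g(h,f_g)+\lambda+\tfrac12 d_{h\Delta h^*}(X_g,X_r).$$

Real labels enter only through a reference hypothesis $h^*$ and its joint risk $\lambda$. Once these are fixed, any classifier can be assessed from synthetic data and unlabeled real data. However, $\lambda$ is about twice the error of a good classifier, so it can be much larger than the gap that we want to measure. Can a reference assembled from several hypotheses do better, and by how much? We answer this question with the following contributions:

1. We prove the *boosted G2R bound*, in which $\lambda$ is replaced by a term $\Lambda_k\le\lambda$. With an optimal discriminator, $\Lambda_k$ tends at rate $k^{-1/2}$ to the label inconsistency on the overlap of the two feature distributions.

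2. We prove a matching lower bound for all references built from $k$ hypotheses:

    (a) For two classes, it equals $\Lambda_k$ for every $k$.

    (b) For more classes, it matches $\Lambda_k$ within a factor that does not depend on the number of classes and tends to $1$ as the joint risk becomes small.

3. We obtain a label-free distance that does not depend on $h$ and that determines the worst-case generalization gap up to $\Lambda_k$. An $h$-independent distance was proposed as future work in [6].

4. We estimate the bound from $m$ real labels at the optimal rate $\sqrt{\lambda d/m}$, where $d$ is the VC-dimension.

## 2 Related Works

### 2.1 Supervised Learning from Synthetic Data

After [6], the work of [20] related the utility of synthetic data to feature fidelity and model specification, and [25] analyzed generative augmentation through stability. The work of [13] shows that synthetic risk alone cannot control real risk when the feature distributions are mutually singular. It also reports that the outputs of current image generators are almost perfectly separable from real images. Our bound covers both singular and overlapping distributions, and makes no assumption on the training algorithm.

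### 2.2 Generalization Bound

The G2R bound refines the domain adaptation bound of [2]. Disparity, localized and $f$-divergence discrepancies [22, 23, 1, 19] refine the distance and keep the term $\lambda$. The recent bound of [16] removes the source error by training a multiaccurate classifier, and it also keeps $\lambda$. The work of [24] replaces $\lambda$ by a distance between the labeling functions, but does so by taking a true labeling function as the reference.

Without real labels, a term such as $\lambda$ is unavoidable [3]. We work in the setting of [6], where real labels are available for choosing the reference.

### 2.3 Regularity and Boosting

The regularity lemma [17], also known as multiaccuracy [10], imitates a labeling function to accuracy $\varepsilon$ using $O(1/\varepsilon^2)$ tests. For the related dense model theorem at density $a$, the optimal order of the number of queries is $\log(1/a)/\varepsilon^2$ [21]. The order of our rate for two classes is therefore the expected one. What is new is the G2R inequality itself, its exact optimal value for every $k$, and its sharp leading constant for any number of classes.

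We borrow several tools. Deriving regularity from a regret bound is standard [18]. Our binomial potential comes from two-expert prediction [7], in the asymmetric form studied in [11], and is related to boost-by-majority [9]. Mixing a learner with a favored baseline follows [15], and the learner we mix in is online gradient descent [26]. Hiding one coordinate of the cube is a familiar device for lower bounds; see, e.g., [5].

## 3 Supervised Learning from GAN-Synthetic Data

This section fixes the notation and the quantities that appear in our bound.

### 3.1 Datasets and Risks

Let $D_r=\langle X_r,f_r\rangle$ be the real dataset and $D_g=\langle X_g,f_g\rangle$ the dataset produced by a trained conditional GAN. Here $X_r$ and $X_g$ are arbitrary feature distributions. Labels lie in a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$.

A labeling function $f$ assigns to each $x$ a probability vector $f(\cdot\mid x)$ on $\mathcal Y$. A deterministic label $y$ is identified with the point mass $\mathbf 1_y$. The hypothesis space $H$ consists of measurable maps into $\mathcal Y$. We write

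$$f[h](x)=f(h(x)\mid x),\qquad \epsilon_r(h,f)=1-\mathbb E_{x\sim X_r}f[h](x),$$

and define $\epsilon_g$ in the same way. The generalization gap is

$$G(h)=\epsilon_r(h,f_r)-\epsilon_g(h,f_g).$$

We fix $h^*\in H$ and put $\lambda=\epsilon_r(h^*,f_r)+\epsilon_g(h^*,f_g)$. In [6], $h^*$ minimizes this joint risk. Our upper bounds hold for any choice of $h^*$.

### 3.2 Overlap and Discriminators

Let $\omega=X_r\wedge X_g$ be the largest measure below both feature distributions. The remainders $\nu_r=X_r-\omega$ and $\nu_g=X_g-\omega$ are mutually singular. Each has mass $v$, the total variation distance between $X_r$ and $X_g$. Define

$$\iota=\int\tfrac12\|f_r-f_g\|_1\,d\omega,\qquad \lambda'=\int(1-f_r[h^*])\,d\nu_r+\int(1-f_g[h^*])\,d\nu_g .$$

Thus $\iota$ is the label inconsistency on the overlap, and $\lambda'$ is the joint risk outside it. Pointwise,

$$\tfrac12\|f_r-f_g\|_1\le 1-\min\{f_r[h^*],f_g[h^*]\}\le(1-f_r[h^*])+(1-f_g[h^*]),$$

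so

$$\iota+\lambda'\le\lambda. \tag{1}$$

A discriminator is a map $b$ into $\{\pm1\}$, where $+1$ means "real". Its excess error is

$$\xi=\nu_r(b=-1)+\nu_g(b=+1)=\mathbb P_{X_r}[b=-1]+\mathbb P_{X_g}[b=+1]-(1-v).$$

An optimal discriminator always exists and has $\xi=0$. We call the data *separable* if $b$ makes no errors, which is the situation that [6, Sec. 4.2] argues for. In that case $v=1$, $\iota=\xi=0$ and $\lambda'=\lambda$.

## 4 Bounds for Supervised Learning from GAN-Synthetic Data

We recall the G2R bound and show where it over-estimates. We then state the boosted bound and explain how to estimate it. The longer proofs are in the Supplementary Materials.

### 4.1 GAN-to-Real Bound

For a labeling function $q$, define

$$\Gamma_q(h)=\epsilon_r(h,q)-\epsilon_g(h,q),\qquad d_{h\Delta q}(X_g,X_r)=2|\Gamma_q(h)|.$$

Given $q$, these quantities depend only on the feature distributions. Theorem 4.1 of [6] states that

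$$\epsilon_r(h,f_r)\le B_{G2R}(h):=\epsilon_g(h,f_g)+\lambda+\tfrac12d_{h\Delta h^*}(X_g,X_r). \tag{2}$$

### 4.2 Over-Estimation of GAN-to-Real Bound

Suppose that $X_r$ and $X_g$ have disjoint supports and that a feature $z$ is a uniform sign under both. Let $H=\{+1,z,-z\}$ and $\lambda\le1$. In each dataset, the label is $-1$ on a set of probability $\lambda/2$ and $+1$ elsewhere. This set lies in $\{z=1\}$ for real data and in $\{z=-1\}$ for synthetic data.

The three hypotheses have gaps $0$, $\lambda$ and $-\lambda$. Eq. (2) bounds all three by $\lambda$, so it over-estimates by up to $2\lambda$.

Combining hypotheses does not help here. Their joint law is the same under $X_r$ and $X_g$, so every $q$ built from $H$ alone has $\Gamma_q\equiv0$. The reference also needs information about which dataset a point comes from, and a discriminator provides it.

### 4.3 Boosted GAN-to-Real Bound

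**Definition 4.1.** *A $k$-reference is a labeling function*
$$q(\cdot\mid x)=F\big(b(x),h^*(x),h_1(x),\dots,h_k(x)\big),$$
*where $h_1,\dots,h_k\in H$ and $F$ is arbitrary.*

Let $R_T$ be a sum of $T$ independent uniform signs, with $R_0=0$. For $T\ge1$ and $a\in[0,1]$, put

$$\beta_T(a)=\frac1T\min_{\tau\in\{0,\dots,T\}}\big\{a\tau+\mathbb E(R_T-\tau)_+\big\}. \tag{3}$$

**Lemma 4.1.** *Let $0<a\le\frac12$.*

1. *$T\beta_T(a)$ is the maximum of $\mathbb E[\psi R_T]$ over random variables $0\le\psi\le1$ with $\mathbb E\psi=a$. A function of $R_T$ attains it.*
2. *$\beta_T(a)\le a$, with equality if and only if $a\le2^{-T}$.*
3. *$\frac a2\min\{1,\sqrt{\lfloor\log_2(1/a)\rfloor/T}\}\le\beta_T(a)\le a\sqrt{2\log(1/a)/T}$.*
4. *$\sqrt T\beta_T(a)\to\varphi(z_a)$ as $T\to\infty$, where $\varphi$ is the standard normal density and $z_a$ is its upper $a$-quantile.*

Part 1 is the usual duality for conditional value-at-risk [14]. The limit in Part 4 also governs the maximal variation of bounded martingales [12].

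**Theorem 4.1.** *Fix any $D_r$, $D_g$, $H$, $h^*$, $b$ and $k\ge0$. Let $\kappa=0$ if $|\mathcal Y|=2$ and $\kappa=1$ otherwise. Put*

$$\Lambda_k=\iota+\min\Big\{\lambda',\ \ \xi+2v\,\beta_{k+1}\Big(\frac{\lambda'}{2v}\Big)+\frac{\kappa\lambda'}{\sqrt{k+1}}\Big\}, \tag{4}$$

*with $\Lambda_k=\iota$ if $v=0$. Then $\Lambda_k\le\lambda$, and there is a single $k$-reference $q$ such that*

$$|G(h)-\Gamma_q(h)|\le\Lambda_k\quad\text{for all }h\in H. \tag{5}$$

*In particular, every $h\in H$, however it was trained, satisfies*

$$\epsilon_r(h,f_r)\le\epsilon_g(h,f_g)+\Lambda_k+\tfrac12d_{h\Delta q}(X_g,X_r). \tag{6}$$

For separable data and $0<\lambda\le1$, Lemma 4.1 gives

$$\Lambda_k\le\lambda\cdot\frac{\sqrt{2\log(2/\lambda)}+\kappa}{\sqrt{k+1}}. \tag{7}$$

For example, $k=99$ reduces $\lambda=0.2$ to at most $0.043$ for two classes, and to at most $0.063$ for any number of classes.

The distances in Eq. (2) and Eq. (6) use different references, so either may be larger for a particular $h$. Since $h^*$ is already part of the description of $q$, we can keep both.

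**Corollary 4.1.** *Let $B_k(h)=\epsilon_g(h,f_g)+\min\{\lambda+\Gamma_{h^*}(h),\ \Lambda_k+\Gamma_q(h)\}$. For all $h\in H$,*

$$\epsilon_r(h,f_r)\le B_k(h)\le\min\{B_{G2R}(h),\ \epsilon_r(h,f_r)+2\Lambda_k\}.$$

*For every nonempty $H'\subseteq H$, the $h$-independent distance $d_{H'\Delta q}=\sup_{h\in H'}d_{h\Delta q}$ satisfies*

$$\Big|\tfrac12d_{H'\Delta q}(X_g,X_r)-\sup_{h\in H'}|G(h)|\Big|\le\Lambda_k .$$

Both statements follow directly from Eq. (5) and the inequality $|G-\Gamma_{h^*}|\le\lambda$, which is Eq. (S3) below.

**The reference.** Put $T=k+1$, fix $\tau\in\{0,\dots,T\}$, and let

$$\Phi_t(S)=\mathbb E(S+R_{T-t}-\tau)_+,\qquad t=0,\dots,T.$$

Suppose that signs $s_t$ and hypotheses $h_t$ are given. At a point $x$, write $y_0=h^*(x)$, $y_t=h_t(x)$ and $\sigma_t=-s_tb(x)$.

We first define auxiliary probability vectors $p_t$. For two classes, $p_t$ is the point mass on the label other than $y_0$. For more classes, $p_1$ is uniform, and $p_{t+1}$ is the Euclidean projection of $p_t+\sigma_t\mathbf 1_{y_t}/\sqrt T$ onto the simplex. Starting from $S_0=0$, set

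$$
\begin{aligned}
w_t&=\tfrac12\big(\Phi_t(S_{t-1}+1)-\Phi_t(S_{t-1}-1)\big), & q_t(\cdot\mid x)&=(1-w_t)\mathbf 1_{y_0}+w_tp_t,\\
\ell_t&=\sigma_t\big(p_t(y_t)-\mathbb I[y_t=y_0]\big), & S_t&=S_{t-1}+\ell_t .
\end{aligned}\tag{8}
$$

Since $\Phi_t$ is nondecreasing and $1$-Lipschitz, $w_t\in[0,1]$. The function $q_t$ uses only $b,h^*,h_1,\dots,h_{t-1}$, so $q_1,\dots,q_T$ are $k$-references. The proof shows that one of them satisfies Eq. (5) when $\tau$ and the pairs $(s_t,h_t)$ are chosen suitably.

### 4.4 Estimating Boosted GAN-to-Real Bound

Assume that $h^*$ and $b$ were fixed before the samples below are drawn. Let $d\ge1$ be the VC-dimension of the loss class $\{(x,y)\mapsto\mathbb I[h(x)\ne y]:h\in H\}$. We take $H$ countable to avoid measurability issues. Define

$$\phi_h(x,y)=\mathbb I[h(x)\ne y]-\mathbb I[h(x)\ne h^*(x)].$$

Step 1. Draw $m$ labeled examples from each dataset. Let $\hat A(h)$ be the mean of $\phi_h$ on the real sample minus its mean on the synthetic sample.

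Step 2. For each $\tau\in\{0,\dots,T\}$, run Eq. (8) for $t=1,\dots,T$. In round $t$:

- Draw $u$ fresh unlabeled points from each dataset and label them at random according to $q_t$.
- Let $\hat A_{\tau,t}(h)$ be the same difference of means on these points.
- Choose $(s_t,h_t)$ to maximize $s\,(\hat A(h)-\hat A_{\tau,t}(h))$, and call the maximum $M_{\tau,t}$.

Step 3. Return the reference $\hat q$ with the smallest $M_{\tau,t}$, and call this value $M$.

The method does not need to know $v$, $\iota$, $\lambda'$ or $\xi$.

**Theorem 4.2.** *There is a universal constant $C$ with the following property. For $\delta\in(0,1)$, let*

$$\varepsilon=C\left(\sqrt{\frac{\lambda(d+\log(2/\delta))}{m}}+\frac{\log(2/\delta)}m+\sqrt{\frac{d+\log(2T/\delta)}u}\right).$$

*With probability at least $1-\delta$,*

$$\sup_{h\in H}|G(h)-\Gamma_{\hat q}(h)|\le M+\varepsilon\le\Lambda_k+2\varepsilon .$$

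Any upper bound on $\lambda$ may be used in $\varepsilon$. The labeled real sample is drawn only once, whatever the value of $k$. For a trained classifier $h$, the remaining quantities $\epsilon_g(h,f_g)$ and $\Gamma_{\hat q}(h)$ can be estimated by test averages without real labels.

## 5 Evaluation of Tightness

We evaluate the bound through lower bounds rather than experiments.

### 5.1 Factors Influencing the Generalization Gap

The work of [6] attributes $\lambda$ to inconsistency between the labeling functions. Eq. (1) separates two contributions. The term $\iota$ measures actual conflict between labels at shared features. The term $\lambda'$ measures the failure of $h^*$ to fit the labels elsewhere. With an optimal discriminator, the contribution of $\lambda'$ to $\Lambda_k$ vanishes as $k$ grows. For a perfect generator, $\Lambda_k=0$ however large $\lambda$ is.

### 5.2 Lower Bounds

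**Theorem 5.1.** *Let $k\ge0$, $0<v\le1$, $0\le\iota\le1-v$ and $0<\lambda'\le v$. Put*

$$\Lambda_k^*=\iota+2v\,\beta_{k+1}\Big(\frac{\lambda'}{2v}\Big).$$

*For every label set there is an instance with these parameters, with deterministic labels, with $\xi=0$, and with $h^*$ minimizing the joint risk, such that every $k$-reference $q$ satisfies*

$$\sup_{h\in H}|G(h)-\Gamma_q(h)|\ge\Lambda_k^* .$$

*If $|\mathcal Y|=2$, then for every $k$-reference $q$ some $h\in H$ has $d_{h\Delta q}(X_g,X_r)=0$ and $G(h)=\Lambda_k^*$.*

The leading labeled-sample term in Theorem 4.2 is also necessary. This follows from the classical construction of [8].

**Proposition 5.1.** *Let $d,m\ge1$ and $0<\lambda_0\le1$. There is a family of separable instances with VC-dimension $d$ and $\lambda\le\lambda_0$, differing only in $f_r$, with the following property. Every estimator $\hat G$ that uses $m$ labeled real examples satisfies, on some instance,*

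$$\mathbb E\sup_{h\in H}|\hat G(h)-G(h)|\ge\tfrac1{20}\min\big\{\lambda_0,\sqrt{\lambda_0d/m}\big\}.$$

### 5.3 Discussion

Take $\xi=0$ and parameters as in Theorem 5.1. For two classes, $\Lambda_k=\Lambda_k^*$. Hence the additive term in Eq. (6) cannot be lowered for any $k$, even if the distance is multiplied by an arbitrary constant. For separable data and $k=0$, this optimal term is the $\lambda$ of [6].

For more classes, let $j=\lfloor\log_2(2v/\lambda')\rfloor$. If $k+1\le j$, Lemma 4.1(2) gives $\Lambda_k=\Lambda_k^*$. Otherwise, Lemma 4.1(3) gives $\lambda'/\sqrt{k+1}\le2\Lambda_k^*/\sqrt j$. In both cases,

$$\Lambda_k^*\le\Lambda_k\le(1+2/\sqrt j)\,\Lambda_k^* .$$

So Eq. (5) has the sharp leading constant as $\lambda'/v\to0$, uniformly in $k$ and $|\mathcal Y|$.

The same argument gives an exact form of the regularity lemma of [17].

**Corollary 5.1.** *Let $f$ be a $[0,1]$-valued function with mean $a\in(0,\frac12]$, and let $H$ be a nonempty class of $\pm1$-valued functions. Some $[0,1]$-valued function $q$ of $k$ members of $H$ satisfies*
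$$\sup_{h\in H}|\mathbb E[(f-q)h]|\le\beta_{k+1}(a).$$
*For every $k$ and $a$, no smaller value holds in general.*

## 6 Conclusion

A discriminator and $k$ hypotheses reduce the joint-risk term of the G2R bound from $\lambda$ to $\Lambda_k$, and the resulting bound exceeds the real risk by at most $2\Lambda_k$. For two classes and an optimal discriminator, $\Lambda_k$ is exactly optimal.

Three questions remain open. We have not found the exact value for more than two classes, and we have not shown that the dependence on $\xi$ is optimal. Our estimation method also assumes exact maximization over $H$, and its behavior with approximately trained networks remains to be studied.

## S1 Supplementary Materials

### S1.1 Proof of Lemma 4.1

The objective in Eq. (3) is piecewise linear in $\tau$ with integer breakpoints, and it is nondecreasing for $\tau\ge T$. We may therefore minimize over all real $\tau\ge0$.

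*Part 1.* The inequality $\psi R_T\le\psi\tau+(R_T-\tau)_+$ shows that the maximum is at most $T\beta_T(a)$.

For equality, let $\tau$ be the least nonnegative integer with $\mathbb P[R_T>\tau]\le a$. Then $\mathbb P[R_T\ge\tau]\ge a$, by minimality if $\tau\ge1$ and because $a\le\frac12$ if $\tau=0$. Set $\psi=1$ on $\{R_T>\tau\}$ and $\psi=0$ on $\{R_T<\tau\}$. Choose its constant value on $\{R_T=\tau\}$ so that $\mathbb E\psi=a$. The pointwise inequality is then an equality.

*Part 2.* Taking $\tau=T$ gives $\beta_T(a)\le a$. If $a\le2^{-T}$, then $\psi=a2^T\mathbb I[R_T=T]$ gives equality. Otherwise, $\tau=T-1$ gives $T\beta_T(a)\le a(T-1)+2^{-T}<aT$.

*Part 3.* For $\theta>0$ we have $x_+\le e^{\theta x-1}/\theta$ and $\mathbb Ee^{\theta R_T}\le e^{\theta^2T/2}$. Take $L=\log(1/a)$, $\theta=\sqrt{2L/T}$ and $\tau=(2L-1)/\theta\ge0$. Then

$$T\beta_T(a)\le\frac{a(2L-1)}\theta+\frac{e^{-L}}\theta=a\sqrt{2LT}.$$

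For the lower bound, let $j=\min\{T,\lfloor\log_2(1/a)\rfloor\}$. Split the $T$ signs into $j$ blocks, each of size at least $T/(2j)$, with sums $Z_1,\dots,Z_j$. The variable $\psi=a\prod_i(1+\operatorname{sign}Z_i)$, with $\operatorname{sign}0=0$, lies in $[0,1]$ and has mean $a$. Khintchine's inequality $\mathbb E|R_n|\ge\sqrt{n/2}$ gives

$$\mathbb E[\psi R_T]=a\sum_i\mathbb E|Z_i|\ge\tfrac a2\sqrt{jT}.$$

*Part 4.* We have $\sqrt T\beta_T(a)=\min_{z\ge0}\{az+\mathbb E(R_T/\sqrt T-z)_+\}$. By the central limit theorem and boundedness of second moments, $R_T/\sqrt T$ converges to a standard normal $Z$ in Wasserstein-1 distance. The objective therefore converges uniformly in $z$ to $az+\mathbb E(Z-z)_+$. This function is minimized at $z_a\ge0$, with value $\varphi(z_a)$. □

### S1.2 Proof of Theorem 4.1

We start with an inequality at a single point $x$, which we omit from the notation.

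**Lemma S1.** *For all $y_0$, all sequences $(\sigma_t,y_t)_{t\le T}$ and all $y\in\mathcal Y$, the vectors in Eq. (8) satisfy*

$$\sum_{t=1}^T\sigma_t\big(\mathbb I[y_t=y]-q_t(y_t)\big)\le\Phi_0(0)+(\tau+\kappa\sqrt T)\,\mathbb I[y\ne y_0]. \tag{S1}$$

*Proof.* The function $\Phi_t$ is convex, $|\ell_t|\le1$, and $\Phi_{t-1}(S)=\frac12(\Phi_t(S+1)+\Phi_t(S-1))$. Hence

$$\Phi_t(S_t)\le\frac{1+\ell_t}2\Phi_t(S_{t-1}+1)+\frac{1-\ell_t}2\Phi_t(S_{t-1}-1)=\Phi_{t-1}(S_{t-1})+w_t\ell_t .$$

Summing over $t$ gives

$$W:=\sum_tw_t\ell_t\ge(S_T-\tau)_+-\Phi_0(0).$$

Eq. (8) also gives $\sigma_t(q_t(y_t)-\mathbb I[y_t=y_0])=w_t\ell_t$.

If $y=y_0$, the left side of Eq. (S1) equals $-W\le\Phi_0(0)$.

If $y\ne y_0$, the left side equals $\rho+S_T-W$, where $\rho=\sum_t\sigma_t(\mathbb I[y_t=y]-p_t(y_t))$. We have $S_T-W\le\tau+\Phi_0(0)$, so it remains to show $\rho\le\kappa\sqrt T$. For two classes, $p_t=\mathbf 1_y$ and $\rho=0$. Otherwise, projection does not increase the distance to $\mathbf 1_y$, so

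$$\|p_{t+1}-\mathbf 1_y\|_2^2\le\|p_t-\mathbf 1_y\|_2^2-\frac{2\sigma_t}{\sqrt T}\big(\mathbb I[y_t=y]-p_t(y_t)\big)+\frac1T .$$

Summing and using $\|p_1-\mathbf 1_y\|_2^2\le1$ gives $\rho\le\sqrt T$. □

*Proof of the theorem.* Eq. (1) gives $\Lambda_k\le\lambda$. Write $\Delta_q=G-\Gamma_q$. The contribution of $q$ cancels on the overlap, so

$$\Delta_q(h)=\int(f_g[h]-f_r[h])\,d\omega-\int(f_r[h]-q[h])\,d\nu_r+\int(f_g[h]-q[h])\,d\nu_g . \tag{S2}$$

The first integral has absolute value at most $\iota$. For any labeling function $f$, we have $|f[h]-\mathbb I[h=h^*]|\le1-f[h^*]$ pointwise. Therefore

$$\sup_{h\in H}|\Delta_{h^*}(h)|\le\iota+\lambda'\le\lambda. \tag{S3}$$

So $q=h^*$ proves the theorem when $v=0$, or when the minimum in Eq. (4) is $\lambda'$.

For the remaining case, fix $\tau$ and any sequence $(s_t,h_t)_{t\le T}$. Averaging Eq. (S1) over $y\sim f(\cdot\mid x)$ gives, at every $x$ and for every labeling function $f$,

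$$-b\sum_ts_t\big(f[h_t]-q_t[h_t]\big)\le\Phi_0(0)+(\tau+\kappa\sqrt T)(1-f[h^*]). \tag{S4}$$

Apply Eq. (S2) to $(q_t,h_t)$, multiply by $s_t$, and sum over $t$. We bound the resulting integrands as follows:

- Under $\nu_r$ on $\{b=+1\}$, use Eq. (S4) with $f=f_r$.
- Under $\nu_g$ on $\{b=-1\}$, use Eq. (S4) with $f=f_g$.
- The other two regions have total mass $\xi$, and there the integrand is at most $T$.

The right side of Eq. (S4) is nonnegative, so we may extend its integrals to all of $\nu_r$ and $\nu_g$. We obtain

$$\frac1T\sum_{t=1}^Ts_t\Delta_{q_t}(h_t)\le\Lambda(\tau):=\iota+\xi+\frac{2v\,\Phi_0(0)+\tau\lambda'}T+\frac{\kappa\lambda'}{\sqrt T}. \tag{S5}$$

Choose $\tau$ to attain the minimum in Eq. (3) at $a=\lambda'/(2v)$. Then $\Lambda(\tau)=\Lambda_k$.

Now choose the pairs one at a time. In round $t$, the reference $q_t$ is already determined. If it satisfies Eq. (5), we are done. Otherwise, pick $(s_t,h_t)$ with $s_t\Delta_{q_t}(h_t)>\Lambda_k$. By Eq. (S5), this cannot happen in all $T$ rounds. □

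### S1.3 Proof of Theorem 4.2

We use two standard results [4, Chapters 12 and 13]. Below, $C$ denotes universal constants, and $P_m$ is the empirical measure of $m$ independent draws from $P$.

- For a $\{0,1\}$-valued class of VC-dimension at most $d$ and any $N$ points, the expected supremum of the absolute Rademacher sum is at most $C\sqrt{dN}$.
- (Bousquet's inequality.) For a countable class with $|\phi|\le1$ and $\operatorname{Var}\phi\le\eta$, the variable $Z=\sup_\phi|(P_m-P)\phi|$ satisfies
$$Z\le2\mathbb EZ+\sqrt{2\eta\log(1/\delta)/m}+C\log(1/\delta)/m$$
with probability at least $1-\delta$.

Let $P$ be a law of $(x,y)$ with $P[y\ne h^*(x)]\le\eta$. Every $\phi_h$ vanishes when $y=h^*(x)$, so $\operatorname{Var}\phi_h\le\eta$. After symmetrization, only the $N$ sample points with $y\ne h^*(x)$ contribute.

On these points, $\phi_h$ is the loss of $h$ at $(x,y)$ minus its loss at $(x,h^*(x))$. Applying the first result to each term gives

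$$\mathbb EZ\le C\,\mathbb E\sqrt{dN}/m\le C\sqrt{\eta d/m}.$$

Thus, with probability at least $1-\delta$,

$$\sup_h|(P_m-P)\phi_h|\le C\left(\sqrt{\frac{\eta(d+\log(1/\delta))}m}+\frac{\log(1/\delta)}m\right). \tag{S6}$$

The mean of $\hat A(h)$ is $G(h)-\Gamma_{h^*}(h)$. Conditionally on all earlier draws, the mean of $\hat A_{\tau,t}(h)$ is $\Gamma_{q_t}(h)-\Gamma_{h^*}(h)$. The difference of these means is $\Delta_{q_t}(h)$.

Apply Eq. (S6) with $\eta=\lambda$ to the two labeled samples. Apply it conditionally, with $\eta=1$, to each of the $2T(T+1)$ fresh batches. For these batches the linear term is absorbed by the square root, because deviations are at most $2$. A union bound shows that, with probability at least $1-\delta$,

$$|\hat A(h)-\hat A_{\tau,t}(h)-\Delta_{q_t}(h)|\le\varepsilon\quad\text{for all }h,\tau,t.$$

On this event, $\sup_h|\Delta_{\hat q}(h)|\le M+\varepsilon$. Eq. (S5) holds for every sequence of pairs, so for every $\tau$,

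$$M\le\frac1T\sum_tM_{\tau,t}\le\Lambda(\tau)+\varepsilon .$$

For $\tau=T$ we have $w_1=0$ and $q_1=h^*$. Hence Eq. (S3) also gives $M\le\iota+\lambda'+\varepsilon$. Together these inequalities give $M\le\Lambda_k+\varepsilon$. □

### S1.4 Proof of Theorem 5.1

Call two of the labels $\pm1$. Let $T=k+1$, $a=\lambda'/(2v)$ and $\beta=\beta_T(a)$. Let $\psi(z)$ be the maximizer in Lemma 4.1(1), viewed as a symmetric function of $z\in\{\pm1\}^T$. By symmetry, $\mathbb E[\psi(z)z_i]=\beta$ for every $i$.

**The instance.** Features are triples $(c,z,\zeta)\in\{r,g,o\}\times\{\pm1\}^T\times[0,1]$. Let $U_c$ be uniform on part $c$, and put

$$X_r=vU_r+(1-v)U_o,\qquad X_g=vU_g+(1-v)U_o .$$

The labels are $+1$ except on the following sets:

- $f_r=-1$ on $\{c=r,\ \zeta<\psi(z)\}$ and on $\{c=o,\ (1-v)\zeta<\iota\}$.
- $f_g=-1$ on $\{c=g,\ \zeta<\psi(-z)\}$.

Let $b=-1$ exactly when $c=g$, and let $h^*\equiv+1$. Let $h_i=z_i$ when $c\ne o$, and $h_i=+1$ when $c=o$. Take $H=\{h^*,\pm h_1,\dots,\pm h_T\}$. This instance has the prescribed $v$, $\iota$ and $\lambda'$, and it has $\xi=0$.

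**The risks.** The error of $h_i$ under $U_r$ is

$$\mathbb E\Big[(1-\psi)\frac{1-z_i}2+\psi\,\frac{1+z_i}2\Big]=\frac12+\beta .$$

Its error under $U_g$ is $\frac12-\beta$. Hence $G(h_i)=\Lambda_k^*$ and $G(-h_i)=-\Lambda_k^*$.

The joint risks of $h^*$, $h_i$ and $-h_i$ are $\iota+\lambda'$, $\iota+v$ and $2-v-\iota$, respectively. Since $\lambda'\le v$ and $\iota\le1-v$, the hypothesis $h^*$ is a minimizer.

**The references.** A $k$-reference $q$ uses at most $T-1$ hypotheses besides $h^*$, so it does not depend on some coordinate $z_i$. Flipping $z_i$ preserves $q$, $U_r$ and $U_g$, and it exchanges $h_i$ with $-h_i$ on parts $r$ and $g$. Part $o$ cancels in $\Gamma_q$. Therefore $\Gamma_q(h_i)=\Gamma_q(-h_i)$, and

$$\Delta_q(h_i)-\Delta_q(-h_i)=2\Lambda_k^* .$$

This proves the first claim. For two classes we also have $\Gamma_q(-h_i)=-\Gamma_q(h_i)$. Hence $\Gamma_q(h_i)=0$, which proves the second claim. □

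### S1.5 Proof of Proposition 5.1

Let $X_r$ put mass $p=\lambda_0/d$ on each of $x_1,\dots,x_d$ and the remaining mass on $x_0$. Let $X_g$ be concentrated on a further point. That point and $x_0$ have label $+1$, and every hypothesis predicts $+1$ on both. Let $H$ contain all sign patterns on $x_1,\dots,x_d$, and let $h^*\equiv+1$.

For $\theta\in\{\pm1\}^d$, give $x_j$ the label $\theta_j$ with probability $\frac12+\gamma$, where $\gamma=\frac15\min\{1,(mp)^{-1/2}\}$. Then $\lambda\le\lambda_0$.

If two vectors $\theta$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the samples is

$$2mp\gamma\log\frac{1+2\gamma}{1-2\gamma}\le10mp\gamma^2\le\tfrac12 .$$

By Pinsker's inequality, their total variation distance is at most $\frac12$. For uniform $\theta$, every estimator of $\theta$ therefore misses at least $d/4$ coordinates in expectation.

All synthetic risks are zero, so $G$ is the real risk. A minimizer of $\hat G$ has excess risk at most $2\sup_h|\hat G-G|$, and each missed coordinate costs $2\gamma p$. Hence $\mathbb E\sup_h|\hat G-G|\ge\gamma pd/4=\gamma\lambda_0/4$ for some $\theta$. □

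### S1.6 Proof of Corollary 5.1

Apply Lemma S1 with labels $\pm1$, $y_0=-1$, $y_t=h_t(x)$ and $\sigma_t=s_t$. Identify $q_t$ with the probability it assigns to $+1$. Average over a label that equals $+1$ with probability $f(x)$, and then over $x$. For the optimal $\tau$, this gives

$$\sum_{t=1}^Ts_t\,\mathbb E[(f-q_t)h_t]\le\Phi_0(0)+a\tau=T\beta_T(a).$$

The selection argument at the end of S1.2 now yields $q$.

For optimality, take the uniform distribution on $\{\pm1\}^T$, the function $f=\psi$ of S1.4, and $H=\{z_1,\dots,z_T\}$. Any function $q$ of $k$ coordinates omits some $z_i$, and then $\mathbb E[(f-q)z_i]=\beta_T(a)$. □
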